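\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{\Sigma}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Global Optimality in\\ Dual-Issue Final-Offer Arbitration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Powers identifies the unique equilibrium of zero-sum final-offer arbitration over two additive issues, when the arbiter uses Euclidean distance and has a bivariate normal opinion with positive correlation. We deduce it from a sum-of-squares identity and an elementary bound on the normal tail. The proof also covers zero correlation and, under a condition on the covariance matrix, any number of issues.
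\end{abstract}

\section{Introduction}
When two parties cannot settle a dispute, \textit{Final-Offer Arbitration (FOA)} asks each to submit a proposal and obliges an arbiter to adopt one of them unchanged. Stevens~\citeyearpar{stevens1966} proposed the rule as a way to discourage extreme positions. A party that demands more gains more if it wins, but is less likely to win.

Farber~\citeyearpar{farber1980}, Chatterjee~\citeyearpar{chatterjee1981}, and Brams and Merrill~\citeyearpar{brams1983} studied this trade-off for a single issue, treating the arbiter's idea of a fair settlement as a random variable. Brams and Merrill gave conditions for local and global equilibria in pure strategies. For several issues, Wittman~\citeyearpar{wittman1986} gave conditions under which an equilibrium exists, and Mazalov and Tokareva~\citeyearpar{mazalov2008} solved non-zero-sum games in which the fair settlement is distributed on a disc.

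Powers~\citeyearpar{powers2015} considered the zero-sum game with two issues in which the fair settlement is bivariate normal and the arbiter adopts the whole package nearer to it in Euclidean distance. His main theorem is that, for positively correlated issues, an explicit pair of offers is the unique global equilibrium. The proof treats equal variances separately and then uses nine lemmas and a corollary. A deviation is placed on, outside or inside a certain circle. Outside the circle, its direction is confined to a sector, the sector is compared with the minor axis of the distribution, and the Brams--Merrill theorem is invoked. Inside, a tangent line leads to a discriminant calculation. This is the only earlier proof known to us.\footnote{All comparisons and numbered references are to the arXiv version. We have not consulted the later journal version or Powers's dissertation.}

We give a shorter proof. Take Player II's equilibrium demand as the unit, and suppose that Player I asks for a total of $m^2$ units in the opposite direction. We show that, however he divides this amount between the issues, he wins with probability at most $1/(1+m^2)$. This is exactly the probability he needs to break even. The argument uses no angles, principal axes or comparison of the two variances, and it does not assume the single-issue theorem.

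The proof consists of Sections~\ref{secProperties} and~\ref{secGlobal}. From Powers we take the symmetry and payoff formula of Section~\ref{secProperties}, which we reprove, and the ideas of fixing a player's total offer and of bounding the normal distribution function by its tangent at the median. The new step is to pair the identity~(\ref{eqSquares}) with the bound of Lemma~\ref{lemTail}. Sections~\ref{secLocal} and~\ref{secMany} are supplements on which the main theorem does not depend.

\section{The Dual-Issue Game}
Player I, the minimizer, submits $\ba=(x_1,y_1)$, and Player II, the maximizer, submits $\bb=(x_2,y_2)$. The arbiter draws a fair settlement $(\xi,\eta)\sim N(\mathbf{0},\bS)$, where
$$\bS=\begin{bmatrix}\sigma_x^2&\rho\sigma_x\sigma_y\\ \rho\sigma_x\sigma_y&\sigma_y^2\end{bmatrix},\qquad \sigma_x,\sigma_y>0,\quad -1<\rho<1,$$
and selects the offer nearer to $(\xi,\eta)$ in Euclidean distance. Distinct offers tie with probability zero. The \textit{total} of an offer $(x,y)$ is $x+y$, and the payoff $K(\ba,\bb)$ is the expected total of the selected offer. The pair found by Powers is
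\begin{equation}\label{eqPair}
\ba^*=(-c,-c),\qquad \bb^*=(c,c),\qquad c=\frac{\sqrt{2\pi(\sigma_x^2+2\rho\sigma_x\sigma_y+\sigma_y^2)}}{4}.
\end{equation}
He restricts offers to a large compact set. We allow any closed strategy space $S\subseteq\mathbb{R}^2$ that contains $\ba^*$ and $\bb^*$, including the whole plane. A mixed strategy is a probability distribution on $S$ with finite mean.

\section{Properties of the Payoff}\label{secProperties}
From now on we describe a point $(x,y)$ by the coordinates
$$p=\frac{x+y}{2c},\qquad q=\frac{x-y}{2c},$$
and measure payoffs in units of $2c$. All distances are multiplied by the same factor, so the arbiter's choice is unaffected. The total of an offer is now $p$, and
$$\ba^*=(-1,0),\qquad \bb^*=(1,0).$$
Let $(U,V)$ be the new coordinates of the fair settlement. By (\ref{eqPair}), $\Var U=2/\pi$, so $U$ has density and tail
$$f(t)=\tfrac12e^{-\pi t^2/4},\qquad T(t)=P(U>t).$$
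Also $\Var U-\Var V=\rho\sigma_x\sigma_y/c^2$. Writing $\sd$ for standard deviation, we thus have
\begin{equation}\label{eqSd}
\sd(V)\le\sd(U)\quad\text{if }\rho\ge0.
\end{equation}

By the first lemma, it is enough to study deviations by Player I.

\begin{lemma}\label{lemSymmetry}
For every $\bb$, $K(\ba^*,\bb)=-K(-\bb,\bb^*)$. In particular, $K(\ba^*,\bb^*)=0$.
\end{lemma}
\begin{proof}
Negating both offers and the fair settlement negates the award, and leaves the law of the fair settlement unchanged. Exchanging the offers does not affect the expected award. Hence $K(\ba^*,\bb)=-K(\bb^*,-\bb)=-K(-\bb,\bb^*)$. For the last claim take $\bb=\bb^*$.
\end{proof}

The second lemma gives the payoff of such a deviation.

\begin{lemma}\label{lemPayoff}
For $\ba=(p,q)\ne\bb^*$, let
$$\lambda=\frac{\sd\big(qV-(1-p)U\big)}{\sd(U)},\qquad z=\frac{p^2+q^2-1}{2\lambda}.$$
Then $K(\ba,\bb^*)=1-(1-p)T(z)$.
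\end{lemma}
\begin{proof}
We have $\lambda>0$ because $\bS$ is nonsingular. Player I wins when $(U-p)^2+(V-q)^2<(U-1)^2+V^2$, that is, when
\begin{equation}\label{eqWin}
qV-(1-p)U>\tfrac12(p^2+q^2-1).
\end{equation}
The left side is a centered normal variable with the same law as $\lambda U$. So the award is $p$ with probability $T(z)$, and $1$ otherwise.
\end{proof}

\section{Local Optimality}\label{secLocal}
For $\rho\ge0$, local optimality will follow from global optimality. Powers's local result (his Theorem~4.1) also allows some negative correlations, and we record that it follows from Lemma~\ref{lemPayoff} by a short expansion.

\begin{theorem}\label{thmLocal}
If $\rho>-\min\{\sigma_x^2+3\sigma_y^2,\;3\sigma_x^2+\sigma_y^2\}/(4\sigma_x\sigma_y)$, then $(\ba^*,\bb^*)$ is a strict local equilibrium.
\end{theorem}
\begin{proof}
The hypothesis says that $|\kappa|<2$, where
$$\kappa=\frac{\Cov(U,V)}{\Var U}=\frac{\sigma_x^2-\sigma_y^2}{\sigma_x^2+2\rho\sigma_x\sigma_y+\sigma_y^2}.$$
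Let $\ba=(-1-h,q)$ with $r=\sqrt{h^2+q^2}$ small. Then $\lambda=2+h-\kappa q+O(r^2)$, so $z=\frac12h+\frac14(\kappa hq+q^2)+O(r^3)$. Since $T(z)=\frac12(1-z)+O(|z|^3)$,
$$K(\ba,\bb^*)=1-(2+h)T(z)=\tfrac14(h^2+\kappa hq+q^2)+O(r^3).$$
The quadratic form is positive definite, so $\ba^*$ is a strict local minimum of $K(\cdot,\bb^*)$. By Lemma~\ref{lemSymmetry}, $\bb^*$ is a strict local maximum of $K(\ba^*,\cdot)$.
\end{proof}

\section{Global Optimality}\label{secGlobal}
An offer with total $-m^2$ breaks even against $\bb^*$ when $T(z)=1/(1+m^2)$. We show that $T(m-1)$ separates these two quantities.

\begin{lemma}\label{lemTail}
For every $m\ge0$, $(1+m^2)\,T(m-1)\le1$.
\end{lemma}
\begin{proof}
Call the left side $H(m)$. If $m\le1$, then $T(0)=\frac12$ and $f\le\frac12$ give $T(m-1)\le1-\frac m2$, so
$$H(m)\le(1+m^2)\left(1-\frac m2\right)=1-\frac{m(1-m)^2}{2}\le1.$$
For $t,u\ge0$ we have $f(t+u)\le2f(t)f(u)$. Integrating over $u\ge0$ gives $T(t)\le f(t)$.\footnote{This is the classical fact that Mills' ratio on $[0,\infty)$ is largest at $0$. See \citet{gasull2013} for bounds on this ratio.} Hence for $m\ge1$,
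$$H'(m)=2m\,T(m-1)-(1+m^2)f(m-1)\le-(m-1)^2f(m-1)\le0,$$
and so $H(m)\le H(1)=1$.
\end{proof}

\begin{lemma}\label{lemSquares}
Let $\rho\ge0$, and let $\ba=(-m^2,q)\ne\ba^*$ with $m>0$. Then the number $z$ of Lemma~\ref{lemPayoff} satisfies $z>m-1$.
\end{lemma}
\begin{proof}
Write $\lambda=1+m^2+\delta$. The triangle inequality for standard deviations and (\ref{eqSd}) give $|\delta|\le\sd(qV)/\sd(U)\le|q|$. Now
\begin{align}
2\lambda\big(z-(m-1)\big)&=m^4+q^2-1-2(m-1)(1+m^2+\delta)\notag\\
&=(1+m^2)(m-1)^2-2(m-1)\delta+q^2\notag\\
&=m^2(m-1)^2+(m-1-\delta)^2+(q^2-\delta^2).\label{eqSquares}
\end{align}
The three terms are nonnegative. They all vanish only if $m=1$, $\delta=0$ and $q=0$, which would mean $\ba=\ba^*$.
\end{proof}

Together these give Powers's main theorem (his Theorem~5.12), with the case $\rho=0$ added.

\begin{theorem}\label{thmMain}
Let $\rho\ge0$. For all $\ba\ne\ba^*$ and $\bb\ne\bb^*$ in $\mathbb{R}^2$,
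\begin{equation}\label{eqSaddle}
K(\ba^*,\bb)<K(\ba^*,\bb^*)=0<K(\ba,\bb^*).
\end{equation}
Thus $(\ba^*,\bb^*)$ is a global equilibrium and the game has value zero. There is no other equilibrium, pure or mixed.
\end{theorem}
\begin{proof}
Let $\ba=(p,q)\ne\ba^*$. Since $K(\bb^*,\bb^*)=1$, we may assume $\ba\ne\bb^*$ and apply Lemma~\ref{lemPayoff}. If $p\ge0$, then $K(\ba,\bb^*)\ge1-T(z)>0$. Otherwise $p=-m^2$ with $m>0$. As $T$ is strictly decreasing, Lemmas~\ref{lemSquares} and~\ref{lemTail} give
$$K(\ba,\bb^*)=1-(1+m^2)\,T(z)>1-(1+m^2)\,T(m-1)\ge0.$$
The rest of (\ref{eqSaddle}) follows from Lemma~\ref{lemSymmetry}.

If $(F_1,F_2)$ is any equilibrium, then
$$0\le K(F_1,\bb^*)\le K(F_1,F_2)\le K(\ba^*,F_2)\le0.$$
So $K(F_1,\bb^*)=K(\ba^*,F_2)=0$, and by (\ref{eqSaddle}) $F_1$ is concentrated at $\ba^*$ and $F_2$ at $\bb^*$.\footnote{Like Powers, we have taken $\rho<1$. The theorem also holds for $\rho=1$, however ties are broken. The only new case is an offer $\ba\ne\bb^*$ with $\lambda=0$. If $p>0$, both totals are positive. If $p\le0$, then $|q|\sd(V)=(1-p)\sd(U)>\sd(V)$, so $|q|>1$. The left side of (\ref{eqWin}) is then zero and the right side positive, so $K(\ba,\bb^*)=1$.}
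\end{proof}

\section{More Than Two Issues}\label{secMany}
Powers suggests the game with $n$ issues as a further problem. Offers then lie in $\mathbb{R}^n$, distance is still Euclidean, and the total is the sum of the $n$ components. The proof above carries over whenever the analogue of (\ref{eqSd}) holds.

\begin{theorem}
Let the fair settlement be $\mathbf{X}\sim N(\mathbf{0},\bS)$ in $\mathbb{R}^n$, with $\bS$ nonsingular, and put $\be=(1,\dots,1)/\sqrt n$. Suppose that $\bv^\top\bS\bv\le\be^\top\bS\be$ for every unit vector $\bv\perp\be$. Then the conclusions of Theorem~\ref{thmMain} hold in $\mathbb{R}^n$ for
$$\ba^*=-\ell\be,\qquad\bb^*=\ell\be,\qquad\ell=\sqrt{\tfrac{\pi}{2}\,\be^\top\bS\be}.$$
\end{theorem}
\begin{proof}
Write an offer as $\ell(p\be+\bq)$ and the fair settlement as $\ell(U\be+\mathbf{V})$, with $\bq,\mathbf{V}\perp\be$. In units of $\ell\sqrt n$ the total of the offer is $p$. We again have $\Var U=2/\pi$, and the hypothesis gives $\sd(\bq\cdot\mathbf{V})\le\|\bq\|\sd(U)$. The proofs in Sections~\ref{secProperties} and~\ref{secGlobal} now apply with $\bq\cdot\mathbf{V}$ in place of $qV$ and $\|\bq\|^2$ in place of $q^2$.
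\end{proof}

The hypothesis holds, for example, when the issues have a common variance and a common correlation $\rho\in[0,1)$, since $\be$ is then an eigenvector of $\bS$ for its largest eigenvalue.

\section{Conclusions}
For nonnegatively correlated issues, the global optimality and uniqueness of Powers's offers come down to the chain
$$T(z)<T(m-1)\le\frac1{1+m^2}.$$
The first inequality accounts at once for every way of dividing a demand between the issues, and the second concerns a single normal variable. The sign of the correlation is used only to ensure that the difference of the two issues varies no more than their sum.

For negative correlations, Theorem~\ref{thmLocal} gives a range in which the same offers are locally optimal. We have not determined the part of that range in which they are globally optimal.

\end{document}
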